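# PIECEWISE POWER-LAW PRECONDITIONING OF THE CENTRAL PATH FOR SELF-CONCORDANT LOG-POLYNOMIAL BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ill-conditioning of an interior method is usually analyzed near a regular solution. Here it is described along the entire central path, without strict complementarity or nondegeneracy. The setting is a convex program in $n$ variables with a linear objective, a nonempty bounded solution set, and a self-concordant barrier $-\log p$, where $p$ is a polynomial and $m$ bounds its degree and the barrier parameter. The standard barriers of linear, second-order cone, and semidefinite programming have this form. It is shown that the range of the path parameter $\mu$ splits into $m^{O(n)}$ intervals, on each of which a fixed change of basis and a diagonal scaling by rational powers of $\mu$ make the barrier Hessian constant, up to any fixed relative tolerance. Thus there exist preconditioners, dense in general, that need one factorization per interval. The bound is independent of the data, and $m^{\Omega(n)}$ intervals can be necessary. The path itself has a similar structure. This gives a path-following method that, in exact arithmetic, reduces $\mu$ by a factor $\varepsilon$ with $m^{O(n)}(\log\log(1/\varepsilon))^2$ factorizations while retaining a polynomial bound. For nonconvex polynomial problems with correct inertia, a necessary and sufficient condition is given for one such preconditioner to serve all small $\mu$.

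**Key words.** interior methods, central path, augmented systems, preconditioning, degenerate problems, semidefinite programming, algebraic functions

**AMS subject classifications.** 65F08, 90C22, 90C25, 90C30, 90C51

**1. Introduction.** An interior method for minimizing $f(x)$ subject to $g_i(x)\ge0$ solves a sequence of linear systems whose matrices may be written in either of the forms

$$
C=H+A^TD^{-1}A\qquad\text{or}\qquad B=\begin{pmatrix}H+2A^TD^{-1}A&A^T\\ A&D\end{pmatrix}.\tag{1.1}
$$

Here $H$ is the Hessian of the Lagrangian, $A$ is the constraint Jacobian, and $D=\operatorname{diag}(g_i/y_i)$, with $y$ the vector of multipliers. Following Forsgren, Gill, and Griffin [10], we call $C$ the *condensed* matrix and $B$ the *doubly augmented* matrix, and say that the inertia is *correct* if $C$ is positive definite. On the central path $y_ig_i=\mu$, and $C$ is the Hessian of $f-\mu\sum\log g_i$. These matrices generally become ill-conditioned as $\mu\to0$. We ask what form this ill-conditioning can take, and how many factorizations are needed to remove it for all $\mu$.

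**1.1. Ill-conditioning on degenerate problems.** Near a regular solution the eigenvalues of $C$ have orders $1$ and $1/\mu$ (see Murray [12] and Wright [19]). Wright and Orban [20] study the barrier function under weaker constraint qualifications. The constraint preconditioners of [10] replace $H$ by an approximation $M$ and are refactored as $D$ changes. Their analysis assumes that each diagonal of $D$ is $O(\mu)$, $\Theta(1)$, or $\Omega(1/\mu)$, and that the least eigenvalue of $M+A^TD^{-1}A$ is bounded away from zero.

These assumptions exclude simple convex problems. Consider minimizing $x_4$ subject to $x_{i+1}\ge x_i^2$ for $i=1,2,3$. Scaling the variables by $\mu^{1/8},\mu^{1/4},\mu^{1/2},\mu$ preserves the feasible set and changes the barrier by a constant. Hence the diagonals of $D$ have orders $\mu^{-1/2},1,\mu$, and the eigenvalues of $C$ have orders $\mu^{3/4},\mu^{1/2},1,\mu^{-1}$. Any constraint preconditioner of the above class leaves an eigenvalue $O(\mu^{3/4})$ alongside its unit eigenvalues.

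For semidefinite programs, Toh [17] and Chiu and Zhang [6] obtain well-conditioned systems under strict complementarity and nondegeneracy assumptions. Da Cruz Neto, Ferreira, and Monteiro [8] analyze the limiting behavior of a special class without strict complementarity. Basu and Mohammad-Nezhad [3] bound the degree and convergence rate of a general semidefinite central path using Puiseux expansions. Such expansions give the orders of the eigenvalues, but they do not give a fixed preconditioner, because the eigenvectors may converge too slowly (see section 4). Moreover, they apply only below a threshold that depends on the data.

Global results are known for linear programs. Vavasis and Ye [18] and Allamigeon et al. [2] decompose the central path into nearly straight segments, and the bound in [2] depends only on the dimensions. Straight segments do not suffice in the example above, where the path is a monomial curve.

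**1.2. Power-law preconditioners.** By a *power law* we mean a family of matrices

$$
P_\mu=T^{-T}\mu^{-\Lambda}F\mu^{-\Lambda}T^{-1},\tag{1.2}
$$

where $T$ is nonsingular, $\Lambda=\operatorname{diag}(q_1,\dots,q_n)$ is real, $F$ is symmetric positive definite, and none of them depends on $\mu$. Since $P_\mu^{-1}=T\mu^{\Lambda}F^{-1}\mu^{\Lambda}T^T$, one Cholesky factorization of $F$ serves the whole family.

The main result, Theorem 3.4, concerns convex programs satisfying assumptions (A1)–(A3) below. It shows that $m^{O(n)}$ power laws reproduce the barrier Hessian to any fixed relative accuracy for all $\mu>0$. The last power law is asymptotically exact, and its exponents do not depend on the barrier. Theorem 3.5 shows that the count is sharp up to the constant in the exponent. Section 4 treats the systems (1.1), including those of nonconvex polynomial problems.

These are existence results. The matrix $T$ is generally dense, and it is constructed from Hessians near both ends of an interval. Section 5 gives a method that exploits the structure without knowing $T$, $\Lambda$, or the intervals.

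The proof continues the Hessian to complex $\mu$. It draws on three earlier ideas:

- Bézout bounds for the central path were used by Dedieu, Malajovich, and Shub [9].
- A scalar algebraic function obeys growth estimates depending only on its degree, and is nearly a monomial on a wide annulus free of zeros and singularities (see Roytwarf and Yomdin [15] and Binyamini and Novikov [4]).
- Families of norms can be compared by the maximum principle, as in complex interpolation (see Coifman et al. [7]).

Scalar estimates applied entry by entry do not control an ill-conditioned matrix. The new step is a matrix version, Lemma 2.2. A local antecedent is the theorem of Schulz [16] that a smooth convex function of finite type has a weighted-homogeneous leading part in suitable linear coordinates.

**1.3. Notation and assumptions.** The symbol $\|\cdot\|$ denotes the two-norm, and $\preceq$ is the semidefinite order. In sections 3 and 5 we minimize $c^Tx$ over the closure of a nonempty open convex set $\mathcal F\subset\mathbb R^n$. For some integer $m\ge2$ the following properties are assumed.

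(A1) The barrier is $\phi=-\log p$, where $p$ is a polynomial of degree at most $m$ that is positive on $\mathcal F$.

(A2) The function $\phi$ is a self-concordant barrier for $\mathcal F$, with parameter at most $m$ and positive-definite Hessian.

(A3) The solution set is nonempty and bounded.

For example, $p$ may be a product of concave quadratic constraint functions or the determinant of a linear matrix pencil. Constants implied by $m^{O(n)}$ are absolute.

The central point $x_\mu$ solves $\nabla\phi(x)+c/\mu=0$, and $Q_\mu=\nabla^2\phi(x_\mu)$. With $t=\log(1/\mu)$, we write these as $x(t)$ and $Q(t)$, and similarly for other families. The local norm is $\|u\|_x=(u^T\nabla^2\phi(x)u)^{1/2}$, its dual is $\|\cdot\|_x^*$, and $\|\cdot\|_t$ abbreviates $\|\cdot\|_{x(t)}$. The Newton decrement is $\lambda_t(x)=\|\nabla\phi(x)+e^tc\|_x^*$.

We use the following standard facts (see Nesterov [13, Chapter 4]), in which $x\in\mathcal F$ and $\rho=\|y-x\|_x$.

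(S1) If $\rho<1$, then $y\in\mathcal F$ and $(1-\rho)\|u\|_x\le\|u\|_y\le\|u\|_x/(1-\rho)$.

(S2) If $y\in\mathcal F$, then $(\nabla\phi(y)-\nabla\phi(x))^T(y-x)\ge\rho^2/(1+\rho)$.

(S3) We have $\|\nabla\phi(x)\|_x^*\le\sqrt m$, and $\nabla\phi(x)^T(y-x)\le m$ for all feasible $y$.

(S4) If $\lambda=\lambda_t(x)<1$, then $\|x-x(t)\|_x\le\lambda/(1-\lambda)$, and a full Newton step gives a decrement of at most $\lambda^2/(1-\lambda)^2$.

The path is real analytic and satisfies $x'(t)=-e^tQ(t)^{-1}c$. Thus $\|x'(t)\|_t\le\sqrt m$, and self-concordance gives

$$
\|u\|_s\le e^{\sqrt m\,|s-t|}\|u\|_t\quad\text{for all }s,t,u.\tag{1.3}
$$

**2. Algebraic families of positive-definite matrices.** In this section $Q(t)$ is any real-analytic family of symmetric positive-definite matrices on an open interval $I$.

**DEFINITION 2.1** (degree and regular intervals). *Let $\Delta\ge2$ be an integer. A finite collection of real-analytic functions on $I$ has degree at most $\Delta$ if every real linear combination $f$ of them satisfies $R(e^t,f(t))\equiv0$ for some nonzero polynomial $R$ of total degree at most $\Delta$.*

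*An interval $(a,b)\subset I$, possibly unbounded, is regular with index $r\in\{1,\dots,\Delta\}$ if all the functions extend holomorphically to the strip $a<\operatorname{Re}w<b$ with period $2\pi\mathrm ir$.*

By Lemma A.1 of the appendix, a collection of $k$ such functions has at most $k\Delta^2$ *breakpoints* whose removal leaves only regular intervals.

Throughout this section the entries of $Q$ and $Q^{-1}$ together have degree at most $\Delta$. The key further condition is that, for some $K\ge1$,

$$
Q(s)\preceq KQ(t)\quad\text{whenever }s,t\in I\text{ and }|s-t|\le1.\tag{2.1}
$$

This says that a factorization remains useful while $\mu$ changes by a constant factor. Let $C_0$ be the constant of Lemma A.2, and set $C_1=2C_0K$ and $C_2=4C_1^3$. Then $\log C_2=O(\Delta^4+\log K)$.

**LEMMA 2.2** (a fixed basis on a regular interval). *Assume (2.1). Let $(a,b)$ be regular with index $r$, and let $b-a\ge2\Delta+2$. Then there are a real nonsingular $T$ and $\Lambda=\operatorname{diag}(q_i)$, with every $2rq_i$ an integer, such that*

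$$
G(w)=e^{-w\Lambda}T^TQ(w)Te^{-w\Lambda}
$$

*satisfies $\|G(w)\|\le C_2$ and $\|G(w)^{-1}\|\le C_2$ for $a+1\le\operatorname{Re}w\le b-1$.*

*Proof.* First we compare complex and real arguments. Fix a real $t\in[a+1,b-1]$ and a real vector $v\ne0$, and let $f=v^TQv$. Lemma A.2 and (2.1) give $s_1\in(t-1,t)$ and $s_2\in(t,t+1)$ such that $|f|\le C_0Kf(t)$ on the lines $\operatorname{Re}w=s_1$ and $\operatorname{Re}w=s_2$. As $f$ is periodic, the maximum principle gives the same bound on $\operatorname{Re}w=t$.

The real and imaginary parts of $Q(w)$ are real symmetric matrices, so each lies between $\pm C_0KQ(t)$. The same argument applies to $Q^{-1}$, which also satisfies (2.1) and whose extension is $Q(w)^{-1}$. Hence, for $\operatorname{Re}w=t$,

$$
\|Q(t)^{-1/2}Q(w)Q(t)^{-1/2}\|\le C_1,\qquad\|Q(t)^{1/2}Q(w)^{-1}Q(t)^{1/2}\|\le C_1.\tag{2.2}
$$

Next, let $[t_0,t_1]\subset[a+1,b-1]$ be a bounded interval with midpoint $\bar t$ and half-length $h\ge\Delta$. Simultaneous diagonalization of $Q(t_0)$ and $Q(t_1)$ gives $T$ and a real diagonal $\Lambda$ for which $G(t_0)$ and $G(t_1)$ are both the identity. On the line $\operatorname{Re}w=t_j$, the matrix $U=Q(t_j)^{1/2}Te^{-w\Lambda}$ is unitary, and

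$$
G(w)=U^TQ(t_j)^{-1/2}Q(w)Q(t_j)^{-1/2}U.
$$

By (2.2), $\|G^{\pm1}\|\le C_1$ on both lines. The functions $G^{\pm1}$ are holomorphic and bounded between the lines, because $Q^{\pm1}$ are periodic. The three-lines theorem now gives

$$
\|G(w)^{\pm1}\|\le C_1\quad\text{for }t_0\le\operatorname{Re}w\le t_1.\tag{2.3}
$$

This bound does not depend on the length of the interval.

We now round the exponents. Periodicity of $Q$ gives an expansion

$$
G_{ii}(w)=\sum_{k\in\mathbb Z}\gamma_ke^{(k/r-2q_i)(w-\bar t)}.
$$

Cauchy's estimates on the two boundary lines give $|\gamma_k|\le C_1e^{-|k/r-2q_i|h}$. Let $d_i$ be the distance from $2q_i$ to $\mathbb Z/r$. Since $h\ge r$,

$$
C_1^{-1}\le G_{ii}(\bar t)\le\frac{2C_1e^{-d_ih}}{1-e^{-h/r}}\le4C_1e^{-d_ih},
$$

and so $e^{d_ih/2}\le2C_1$. Let $\Lambda'$ be obtained by rounding each $q_i$ to a nearest multiple of $1/(2r)$. Replace $\Lambda$ by $\Lambda'$ and $T$ by $Te^{\bar t(\Lambda'-\Lambda)}$. This multiplies $G(w)$ on both sides by $e^{-(w-\bar t)(\Lambda'-\Lambda)}$. That matrix and its inverse have norm at most $2C_1$ on the strip, so (2.3) holds for the new $G$ with $C_2$ in place of $C_1$.

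This proves the result if $(a,b)$ is bounded. Otherwise, take an increasing sequence of intervals $[t_0,t_1]$ that exhausts the required range. By (2.1) the rounded exponents satisfy $|q_i|\le1+\log K$, so $\Lambda$ is constant along a subsequence. The bounds at one fixed real point then show that $T$ and $T^{-1}$ remain bounded. Any limit of the matrices $T$ along this subsequence has the required properties. $\square$

Because the exponents lie on a lattice, $G$ is periodic as well as bounded. This forces it to be nearly constant.

**THEOREM 2.3** (power law on a regular interval). *Assume (2.1), and let $\ell\ge1+2\Delta\log(4C_2^2)$. Let $(a,b)$ be a regular interval of length greater than $2\ell$, and define*

$$
d(t)=\min\{t-a,\,b-t\},\qquad\eta(t)=\exp\Big(\frac{\ell-d(t)}{2\Delta}\Big).\tag{2.4}
$$

*Then there is a power law $P$, with $T$ and $\Lambda$ as in Lemma 2.2, such that*

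$$
(1-\eta(t))Q(t)\preceq P(t)\preceq(1+\eta(t))Q(t)\quad\text{whenever }d(t)\ge\ell.\tag{2.5}
$$

*Proof.* The function $G$ has period $4\pi\mathrm ir$, so $G(w)=\sum_kG_ke^{kw/(2r)}$. The coefficients are real and symmetric, because $G$ is real and symmetric on the real axis. Cauchy's estimates on the lines $\operatorname{Re}w=t\pm(d(t)-1)$ give

$$
\|G_k\|e^{kt/(2r)}\le C_2e^{-|k|(d(t)-1)/(2r)}.
$$

If $d(t)\ge\ell$, then $d(t)-1\ge2r$. Summing over $k\ne0$ gives

$$
\|G(t)-G_0\|\le4C_2e^{-(d(t)-1)/(2\Delta)}\le\eta(t)/C_2.
$$

The least eigenvalue of $G(t)$ is at least $1/C_2$, so (2.5) holds with $F=G_0$. Finally, $F$ is positive definite because $\eta(t)<1$ for some $t$. $\square$

**COROLLARY 2.4** (one factorization for all small $\mu$). *Let $I=(t_0,\infty)$, and let the entries of $Q$ and $Q^{-1}$ have degree at most $\Delta$. The following are equivalent.*

(a) *Condition (2.1) holds for some $K$ and all sufficiently large $s$ and $t$.*

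(b) *For some power law, the eigenvalues of $P_\mu^{-1}Q_\mu$ are $\Theta(1)$ as $\mu\to0$.*

(c) *For some power law with orthogonal $T$ and rational exponents, these eigenvalues are $1+O(\mu^{1/(2\Delta)})$.*

*Proof.* Clearly (c) implies (b). Every power law satisfies (2.1) for some $K$, so (b) implies (a).

Assume (a). Theorem 2.3 on the last regular interval gives (c), except for orthogonality. Order the exponents so that $q_1\le\dots\le q_n$, and choose an upper-triangular $V$ with $TV$ orthogonal. Replacing $T$ by $TV$ transforms $G(t)$ by congruence with $e^{t\Lambda}Ve^{-t\Lambda}$. Distinct exponents differ by at least $1/(2\Delta)$, so this matrix equals a nonsingular block-diagonal matrix plus $O(e^{-t/(2\Delta)})$. The new $G(t)$ therefore has a positive-definite limit, approached at the required rate. $\square$

**3. Preconditioning along the central path.** We return to a convex program satisfying (A1)–(A3). By (1.3), condition (2.1) holds on the whole real line with $K=e^{2\sqrt m}$. The next result supplies the degree bound.

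**LEMMA 3.1** (degree of the central path). *The entries of $x(t)$, $Q(t)$, and $Q(t)^{-1}$ together have degree at most $\Delta=2(n+1)(m+1)^{n+1}$.*

*Proof.* The entries of $N=p^2\nabla^2\phi$ are polynomials of degree at most $2m-2$. Let $p_0=p^2\det N$. Then

$$
\nabla^2\phi=\frac{N\det N}{p_0},\qquad(\nabla^2\phi)^{-1}=\frac{p^4\operatorname{adj}N}{p_0}.
$$

Hence any linear combination $f$ of the given functions is the value at $x(t)$ of a quotient $p_1/p_0$ of polynomials of degree at most $2m(n+1)$. The points $(x,z,y)=(x(t),e^t,f(t))$ satisfy

$$
zp(x)c-\nabla p(x)=0,\qquad p_0(x)y-p_1(x)=0.
$$

At these points the Jacobian with respect to $(x,y)$ is block triangular, with nonsingular diagonal blocks $pQ$ and $p_0$. A short arc of the path therefore lies in a one-dimensional irreducible component of the complex solution set.

By Bézout's inequality, this component has degree at most $(m+1)^n(2m(n+1)+1)\le\Delta$. Linear projection does not increase the degree (see Heintz [11] for both facts). Projecting onto the $(z,y)$-plane gives a nonzero $R$ of degree at most $\Delta$ with $R(e^t,f(t))=0$ on the arc. By analyticity this holds for all $t$. $\square$

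The following variant of a standard estimate relates $Q_\mu$ to the geometry of the problem. Let $\mathcal X_\mu$ be the set of feasible points whose objective value is within $\mu$ of the optimum, and let $\mathcal E_\mu=\{u:u^TQ_\mu u\le1\}$.

**LEMMA 3.2** (Hessians and level sets). *For all $\mu>0$,*

$$
m^{-1}\mathcal E_\mu\subset\mathcal X_\mu-\mathcal X_\mu\subset7m\,\mathcal E_\mu.\tag{3.1}
$$

*Moreover, for $s\le t$ and all $u$,*

$$
\|u\|_s\le7m^2\|u\|_t,\qquad\|u\|_t\le7m^2e^{t-s}\|u\|_s.\tag{3.2}
$$

*Proof.* Write $x=x_\mu$. If $u\in\mathcal E_\mu$, then (S1) and (S3) give $x\pm u\in\mathcal X_{2m\mu}$. Contracting these two points toward a solution by the factor $1/(2m)$ gives the first inclusion.

For $y\in\mathcal X_\mu$, let $\rho=\|y-x\|_x$ and $v=(x+y)/2$. By (S2) and (S3),

$$
\rho-2\le\frac{\rho^2}{2+\rho}\le2\nabla\phi(v)^T(y-v)+\frac{c^T(y-x)}\mu\le2m+1.
$$

The second inclusion follows because $2(2m+3)\le7m$.

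For $\mu'\le\mu$, convexity gives

$$
(\mu'/\mu)(\mathcal X_\mu-\mathcal X_\mu)\subset\mathcal X_{\mu'}-\mathcal X_{\mu'}\subset\mathcal X_\mu-\mathcal X_\mu.
$$

Combining this with (3.1) gives (3.2). $\square$

**THEOREM 3.3** (structure of the central path). *Assume (A1)–(A3), and let $\Delta$ be as in Lemma 3.1. There are a number $\ell=m^{O(n)}$ and a set of $m^{O(n)}$ real breakpoints with the following property. On each complementary interval $(a,b)$ of length greater than $2\ell$, there is a power law that satisfies (2.5). Its exponents are rational numbers in $[0,1]$ with a common denominator at most $2\Delta$. In addition, there are vectors $\bar x$ and $\xi$ such that $\hat x(t)=\bar x+Te^{-t\Lambda}\xi$ satisfies*

$$
\|x(t)-\hat x(t)\|_t\le\eta(t)\quad\text{whenever }d(t)\ge\ell.\tag{3.3}
$$

*Proof.* Apply Lemma A.1 to the functions of Lemma 3.1, and add $t=0$ to the breakpoints. Set

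$$
\ell=1+2\Delta\log(8\Delta m^2nC_2^2)=m^{O(n)}.
$$

Theorem 2.3 gives (2.5).

The $i$th column of $T$ has local norm $e^{q_it}G_{ii}(t)^{1/2}$. For $a+1\le s\le t\le b-1$, Lemma 2.2 and (3.2) therefore give

$$
e^{-q_i(t-s)}\le7m^2C_2,\qquad e^{(q_i-1)(t-s)}\le7m^2C_2.
$$

We may take $t-s>2\Delta\log(7m^2C_2)$, which gives $-1/(2\Delta)<q_i<1+1/(2\Delta)$. As $q_i$ is a multiple of $1/(2r)$ with $r\le\Delta$, it lies in $[0,1]$.

It remains to prove (3.3). The identity $x'=-e^wQ^{-1}c$ persists on the strip. Hence

$$
e^{w\Lambda}T^{-1}x'(w)=-G(w)^{-1}v(w),\qquad v(w)=e^we^{-w\Lambda}T^Tc.
$$

The norm of $v(w)$ depends only on $\operatorname{Re}w$, and $v^TG^{-1}v\le m$ on the real axis by (S3). Thus the left-hand side has norm at most $C_3=C_2^{3/2}\sqrt m$ for $a+1\le\operatorname{Re}w\le b-1$.

Expand the $i$th component of $T^{-1}x(w)$ as $\sum_ky_ke^{-kw/(2r)}$, where the $y_k$ are real. Cauchy's estimates for its derivative multiplied by $e^{q_iw}$ give, for $k\ne0$,

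$$
|y_k|e^{(q_i-k/(2r))t}\le2rC_3e^{-|k-2rq_i|(d(t)-1)/(2r)}.
$$

Define $\hat x$ by retaining the terms with $k\in\{0,2rq_i\}$ in each component. Summing the other terms bounds each component of $e^{t\Lambda}T^{-1}(x-\hat x)$ by $8\Delta C_3e^{-(d(t)-1)/(2\Delta)}$. Since $\|u\|_t\le C_2^{1/2}\|e^{t\Lambda}T^{-1}u\|$, the choice of $\ell$ gives (3.3). $\square$

The portion of the path near the breakpoints has bounded total length in $t$, so it can be covered by constant preconditioners. This gives the main result.

**THEOREM 3.4** (preconditioning the whole path). *Assume (A1)–(A3), and let $0<\delta\le1/2$.*

(a) *The range $0<\mu<\infty$ can be partitioned into at most $m^{O(n)}\delta^{-1}\log(1/\delta)$ intervals, on each of which one power law with rational exponents in $[0,1]$ satisfies*

$$
(1-\delta)Q_\mu\preceq P_\mu\preceq(1+\delta)Q_\mu.
$$

(b) *There are an orthogonal $T$, a diagonal $\Lambda$ with rational entries in $[0,1]$, and a positive-definite $F$ such that*

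$$
\mu^\Lambda T^TQ_\mu T\mu^\Lambda=F+O(\mu^{1/(2\Delta)})\quad\text{as }\mu\to0.
$$

*Up to their order, the exponents depend only on $\mathcal F$ and $c$.*

*Proof.* Let $\ell_\delta=\ell+2\Delta\log(1/\delta)$. In each interval of Theorem 3.3, the points with $d(t)\ge\ell_\delta$ form a subinterval on which $\eta(t)\le\delta$. All remaining points lie within $\ell_\delta$ of a breakpoint. Divide this remaining set into intervals of length at most $\delta/(4\sqrt m)$. On each of them, take $P$ to be the value of $Q$ at one of its points. This is a power law with $\Lambda=0$, and (1.3) gives the required accuracy. Counting the intervals proves (a).

The expansion in (b) follows from Theorem 3.3 on the last interval and the change of basis in the proof of Corollary 2.4. It shows that the semiaxes of $\mathcal E_\mu$ are $\Theta(\mu^{q_i})$. By (3.1), these orders are determined by the sets $\mathcal X_\mu$, which do not involve the barrier. $\square$

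For a semidefinite program with slack matrix $S(x)$ of order $m$ and $\phi=-\log\det S$, section 2 also applies to $S(x(t))$ itself. The proof of Lemma 3.1 works with $p_0=\det S$, and (2.1) follows from $\|S^{-1/2}S'S^{-1/2}\|_F=\|x'\|_t\le\sqrt m$. Thus $S(x_\mu)$ has a positive-definite limit after one fixed orthogonal congruence and a diagonal scaling by rational powers of $\mu$. The same holds for the dual matrix $\mu S(x_\mu)^{-1}$, whether or not strict complementarity holds.

**3.1. The number of intervals.** The next construction adapts the linear programs of Allamigeon et al. [1]. Each of their stages doubles the number of oscillations of the path, whereas each stage below multiplies it by $2h$.

**THEOREM 3.5** (lower bound). *Let $k,h\ge1$ be integers, and let $\kappa\ge1$. There is a linear program satisfying (A1)–(A3), with $n=2k+2$ variables and $m=2k(h+2)+3$ inequalities, that has the following property. If $(0,\infty)$ is partitioned into intervals, on each of which a power law satisfies $\kappa^{-1}Q_\mu\preceq P_\mu\preceq\kappa Q_\mu$, then there are at least $(2h)^k/n^2$ intervals.*

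*Proof.* Let $\beta>1$ and $w_j=(2h)^{k-j}$. Minimize $u_0$ subject to $u_0\ge0$, $0\le v_0\le1$, and

$$
\begin{aligned}
0\le u_j&\le\beta^{-iw_j}u_{j-1}+\beta^{iw_j}v_{j-1},\\
0\le v_j&\le\beta^{-(i+1)w_j}u_{j-1}+\beta^{iw_j}v_{j-1},
\end{aligned}
$$

for $1\le j\le k$ and $0\le i\le h$. The problem is strictly feasible, its level sets are bounded, and the origin is a solution.

Let $U_j$ and $V_j$ be the largest values of $u_j$ and $v_j$ on $\mathcal X_\mu$. They are also the widths of $\mathcal X_\mu$ in these coordinates. All coefficients are positive, so they are found from $U_0=\mu$ and $V_0=1$ by taking the least upper bound at each stage.

Put $\mu=\beta^{d_0}$ with $d_0\in[0,(2h)^k]$ fixed, and let $d_j=\lim_{\beta\to\infty}\log_\beta(U_j/V_j)$. With $d=d_{j-1}$ and $w=w_j$,

$$
d_j=\min_{0\le i\le h}\max\{d-iw,\,iw\}-\min_{0\le i\le h}\max\{d-(i+1)w,\,iw\}.
$$

For $0\le i<h$, the two minima are $d-iw$ and $iw$ on $[2iw,(2i+1)w]$. They are $(i+1)w$ and $d-(i+1)w$ on $[(2i+1)w,(2i+2)w]$. By induction, $d_j=\operatorname{dist}(d_{j-1},2w_j\mathbb Z)\in[0,w_j]$. Hence $d_k=\operatorname{dist}(d_0,2\mathbb Z)$.

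At the test points $d_0=0,1,\dots,(2h)^k$, the ratio $U_k^2/V_k^2$ is therefore alternately $\beta^{o(1)}$ and $\beta^{2+o(1)}$. Let $e_u$ and $e_v$ be the coordinate vectors of $u_k$ and $v_k$. By (3.1), the quantities $e_u^TP_\mu^{-1}e_u$ and $e_v^TP_\mu^{-1}e_v$ agree with $U_k^2$ and $V_k^2$ up to factors depending only on $m$ and $\kappa$. For sufficiently large $\beta$, the function

$$
e_u^TP_\mu^{-1}e_u-\beta\,e_v^TP_\mu^{-1}e_v
$$

thus alternates in sign at the test points.

For a single power law, this function is a linear combination of at most $n(n+1)/2$ real powers of $\mu$. Unless it vanishes identically, it has fewer than $n(n+1)/2$ positive zeros, by Descartes' rule for real exponents. Each interval therefore contains at most $n^2$ test points. $\square$

With $h=1$ the bound is exponential in $n$, while $m=O(n)$. With $h\ge k$ it is $m^{\Omega(n)}$, matching Theorem 3.4.

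**4. On augmented systems and nonconvex problems.** The factorization used in [10] is

$$
B=\begin{pmatrix}I&A^TD^{-1}\\0&I\end{pmatrix}\begin{pmatrix}C&0\\0&D\end{pmatrix}\begin{pmatrix}I&0\\D^{-1}A&I\end{pmatrix}.\tag{4.1}
$$

Replacing $C$ by a power law gives a positive-definite preconditioner $\widetilde B$. Applying it requires products with $A$ and $A^T$, diagonal operations, and the fixed factors in (1.2).

**COROLLARY 4.1** (the doubly augmented system). *Let $f$ be linear and the $g_i$ be concave polynomials of degree at most two, and assume (A1)–(A3) for $\phi=-\sum\log g_i$. Form $\widetilde B$ by replacing $C$ in (4.1) by $\mu P_\mu$, with $P_\mu$ from Theorem 3.4(a). Suppose that $\|x-x_\mu\|_{x_\mu}\le\rho<1$ and $\theta^{-1}\le y_ig_i(x)/\mu\le\theta$ for all $i$. Then every eigenvalue of $\widetilde B^{-1}B$ at $(x,y)$ lies in*

$$
\left[\frac{(1-\rho)^2}{\theta(1+\delta)},\ \frac{\theta}{(1-\rho)^2(1-\delta)}\right].
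$$

*Proof.* We have $C=\sum_iy_ig_i\nabla^2(-\log g_i)$, and each term is positive semidefinite. Thus $C$ is within a factor $\theta$ of $\mu\nabla^2\phi(x)$, which by (S1) is within a factor $(1-\rho)^{-2}$ of $\mu Q_\mu$. By (4.1), the spectrum consists of unit eigenvalues and the eigenvalues of $(\mu P_\mu)^{-1}C$. $\square$

Hence the conjugate-gradient method converges at a rate independent of $\mu$ and the data throughout a neighborhood of the path.

Without self-concordance, condition (2.1) is no longer automatic. For polynomial problems it is the only obstruction to a single power law for small $\mu$.

**THEOREM 4.2** (nonconvex polynomial problems). *Let $f$ and the $g_i$ be polynomials. Let $x_\mu$, $0<\mu<\mu_0$, be a continuous path of strictly feasible stationary points of $f-\mu\sum\log g_i$ with correct inertia. Let $C_\mu$ be the condensed matrix with $y_i=\mu/g_i$. The following are equivalent as $\mu\to0$.*

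(a) *The eigenvalues of $C_\mu^{-1}C_{\mu'}$ are $\Theta(1)$, uniformly for $\mu/2\le\mu'\le\mu$.*

(b) *For some power law, the eigenvalues of $P_\mu^{-1}C_\mu$ are $\Theta(1)$.*

(c) *For some power law, the eigenvalues of $P_\mu^{-1}C_\mu$ tend to one.*

*These conditions hold if $x_\mu$ and $y$ are bounded and the least eigenvalue of $C_\mu$ is bounded away from zero.*

*Proof.* The stationarity equations are rational and have nonsingular Jacobian $C_\mu$. The path is therefore analytic, and the proof of Lemma 3.1 gives a finite degree for the entries of $C$, $C^{-1}$, and $D$. Condition (a) is equivalent to (2.1) for large $t$, so Corollary 2.4 gives the equivalence.

Under the additional assumptions, $\|H\|=O(1)$, and consequently

$$
u^TCu=\Theta\big(\|u\|^2+\|D^{-1/2}Au\|^2\big)\tag{4.2}
$$

uniformly in $u$. Differentiating the stationarity equations with respect to $t$ gives $Cx'=-A^Ty$. Hence

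$$
x'^TCx'\le\|D^{1/2}y\|\,\|D^{-1/2}Ax'\|.
$$

Since $y^TDy=O(\mu)$, (4.2) gives $\|x'\|=O(\mu^{1/2})$. Thus $A$ changes by $O(\mu^{1/2})$ between $\mu$ and $\mu'$, while $\|D^{-1/2}\|=O(\mu^{-1/2})$.

Each diagonal of $D$ is a positive algebraic function of $\mu$. By Puiseux's theorem it changes by a bounded factor between $\mu$ and $\mu'$. The right-hand sides of (4.2) at $\mu$ and $\mu'$ are therefore comparable, which proves (a). $\square$

Correct inertia alone is not enough. Consider minimizing $x_2+x_1^2+x_1^3/3$ subject to $g_1=x_1\ge0$ and $g_2=x_2+x_1^2\ge0$. In the coordinates $(g_1,g_2)$ the barrier function is separable, and its minimizer is $(\mu^{1/3},\mu)$. It follows that

$$
u^TC_\mu u=3\mu^{1/3}u_1^2+\mu^{-1}(2\mu^{1/3}u_1+u_2)^2.
$$

For $u=(1,-2\mu^{1/3})$, the ratio $u^TC_{\mu/2}u/u^TC_\mu u$ is $\Theta(\mu^{-2/3})$. No power law has bounded spectral error in the sense of (b), although the path is algebraic and the eigenvectors converge.

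**5. A path-following method with few factorizations.** Assume (A1)–(A3), exact arithmetic, and the ability to test membership in $\mathcal F$. We are given a point with $\lambda_{t_0}\le1/4$ and wish to reach $t\ge t_0+L$, where $L=\log(1/\varepsilon)\ge2$.

Equally spaced samples of the curve $\hat x$ in Theorem 3.3 satisfy a linear recurrence of order $n+1$. The method fits such a recurrence to recent iterates and uses it to predict a distant central point. The fitting is a regularized form of the minimal polynomial extrapolation of Cabay and Jackson [5].

Let $\tau=1/(10\sqrt m)$ and $\Gamma=(n+2)2^{n+3}$. To *center* a point at $t$ means to take Newton steps until $\lambda_t\le\varepsilon/20$. Starting from $\lambda_t\le1/4$, this takes $O(\log L)$ steps. By (S1) and (S4), the result is within $\varepsilon$ of $x(t)$ in the norm $\|\cdot\|_t$. It also satisfies

$$
\lambda_{t+\tau}\le e^\tau\varepsilon/20+(e^\tau-1)\sqrt m\le1/4,
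$$

so it can be centered next at $t+\tau$.

For $\alpha\in\mathbb R^{n+1}$ and a sequence of vectors $z$, define

$$
r_k(\alpha,z)=z_{k+n+1}-\sum_{j=0}^n\alpha_jz_{k+j}.
$$

After the initial point is centered, the following cycle is repeated while $t<t_0+L$. It starts from a point $x_0$ centered at $t$.

1. Compute $x_1,\dots,x_{2n+1}$ by centering successively at $t+\tau,\dots,t+(2n+1)\tau$.

2. For each power of two $J$ with $2n+2\le J\le(t_0+L-t)/\tau$, find the $\alpha$ that minimizes
$$
\sum_{k=0}^n\|r_k(\alpha,x)\|_{x_0}^2+\Gamma^{-4J}\|\alpha\|^2.\tag{5.1}
$$
Define $z$ by $z_k=x_k$ for $k\le n$ and $r_k(\alpha,z)=0$ for all $k\ge0$. Compute $z_J$ by repeated squaring of the companion matrix. Accept $J$ if $z_J\in\mathcal F$ and $\lambda_{t+J\tau}(z_J)\le1/4$.

3. If some $J$ is accepted, take the largest and center $z_J$ at $t+J\tau$. Otherwise continue from $x_{2n+1}$ at $t+(2n+1)\tau$.

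**LEMMA 5.1** (acceptance of a long step). *Let $\hat x$ be a curve of the form given in Theorem 3.3, and write $\hat x_k=\hat x(t+k\tau)$. A trial value $J$ is accepted if $\varepsilon\le\Gamma^{-3J}$ and*

$$
\|x(t+k\tau)-\hat x_k\|_{t+k\tau}\le\Gamma^{-3J}\quad\text{for }0\le k\le J.
$$

*Proof.* Let $\omega=\Gamma^{-2J}$. By (S1) and (1.3), the norms $\|\cdot\|_{x_0}$ and $\|\cdot\|_{t+k\tau}$ differ by a factor of at most $2^{k+1}$. Hence

$$
\|x_k-\hat x_k\|_{x_0}\le2^{J+1}\Gamma^{-3J}\le\omega\quad\text{for }k\le2n+1.
$$

Define $\alpha^*$ by the polynomial identity

$$
\zeta^{n+1}-\sum_{j=0}^n\alpha_j^*\zeta^j=(\zeta-1)\prod_{i=1}^n(\zeta-e^{-q_i\tau}).
$$

Then $r_k(\alpha^*,\hat x)=0$ for all $k$. All roots lie in $(0,1]$, so $1+\|\alpha^*\|_1\le2^{n+1}$. The value of (5.1) at $\alpha^*$ is thus at most $(n+2)4^{n+1}\omega^2$.

It follows that the minimizer satisfies $\|\alpha\|_1\le\Gamma/4$, and that $\|r_k(\alpha,x)\|_{x_0}\le\Gamma\omega/4$ for $k\le n$. Therefore $\|r_k(\alpha,\hat x)\|_{x_0}\le\Gamma\omega$ for $k\le n$. The sequence $r_k(\alpha,\hat x)$ itself satisfies the recurrence with coefficients $\alpha^*$. By induction,

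$$
\|r_k(\alpha,\hat x)\|_{x_0}\le\Gamma^{k+1}\omega\quad\text{for all }k\ge0.
$$

The errors $e_k=z_k-\hat x_k$ satisfy $e_{k+n+1}=\sum_j\alpha_je_{k+j}-r_k(\alpha,\hat x)$. A second induction gives $\|e_k\|_{x_0}\le\Gamma^k\omega$. Hence

$$
\rho=\|z_J-x(t+J\tau)\|_{t+J\tau}\le2^{J+1}\Gamma^{-J}+\Gamma^{-3J}\le1/8.
$$

By (S1), $z_J\in\mathcal F$. Integrating the Hessian along the segment from $x(t+J\tau)$ to $z_J$, again using (S1), gives $\lambda_{t+J\tau}(z_J)\le\rho/(1-\rho)^2<1/4$. $\square$

**THEOREM 5.2** (number of factorizations). *Under the assumptions of this section, the method reaches $t\ge t_0+L$ using at most*

$$
\min\Big\{m^{O(n)}(\log L)^2,\ O\big((n+\sqrt m\,L)\log(mL)\big)\Big\}
$$

*Newton steps and factorizations of matrices of order at most $n+1$.*

*Proof.* A cycle needs $O(n\log L+\log(mL))$ Newton steps and factorizations, and it increases $t$ by at least $(2n+1)\tau$. This gives the second bound.

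For the first, add $t_0$ and $t_0+L$ to the breakpoints of Theorem 3.3. Consider a cycle that starts at distance $d\le L$ from the nearest breakpoint, and suppose that

$$
d\ge\ell'=4\ell+96(n+1)\Delta\log\Gamma.
$$

Let $J$ be the largest power of two not exceeding $d/(24\Delta\log\Gamma)$. Then $J\ge2n+2$ and $J\tau\le d/2$, so $J$ is a trial value. For $0\le k\le J$, the error in (3.3) at $t+k\tau$ is at most

$$
e^{(\ell-d/2)/(2\Delta)}\le e^{-d/(8\Delta)}\le\Gamma^{-3J}.
$$

Also $\varepsilon\le e^{-d}\le\Gamma^{-3J}$. By Lemma 5.1, the cycle increases $t$ by at least $\gamma d$, where $\gamma=\tau/(48\Delta\log\Gamma)$.

Now count the cycles that start between two consecutive breakpoints. At most $2(1+\ell'/\tau)$ of them have $d<\ell'$. Each of the others either multiplies the distance from the left endpoint by at least $1+\gamma$, multiplies the distance to the right endpoint by at most $1-\gamma$, or leaves the interval. There are $O(\gamma^{-1}\log L)$ such cycles. Summing over the intervals gives $m^{O(n)}\log L$ cycles, and the first bound follows. $\square$

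A doubly logarithmic dependence on the accuracy is already attained by the general algebraic algorithms of Renegar [14], which have no polynomial bound in the dimension. Theorem 5.2 obtains a data-independent bound of this type within a polynomial path-following method. In this respect it is a nonlinear counterpart of the dimension-only bound of [2]. No claim is made about its efficiency in fixed precision.

**6. Summary and further research.** For convex programs satisfying (A1)–(A3), the ill-conditioning along the central path is, piece by piece, a diagonal scaling by rational powers of $\mu$ in a fixed basis. At a fixed tolerance, $m^{O(n)}$ pieces suffice for all data, and this order cannot be improved in general. The last piece generalizes the usual division into small, medium, and big scales, and its exponents are those of the shrinking level sets. For nonconvex polynomial problems with correct inertia, one power law serves all small $\mu$ exactly when a factorization remains effective as $\mu$ is halved.

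Two questions remain open here. The first is to identify problem classes for which $T$ and the factor of $F$ can be applied at a cost comparable to a product with the sparse KKT matrix. The second is whether a method can adapt to the number of power laws actually present in a given problem, as the method of [2] adapts to the number of straight segments.

**Appendix. Algebraic functions.** Two scalar results are proved here. The first is classical, and the second is an elementary estimate of the type studied in [15].

**LEMMA A.1.** *Let $f_1,\dots,f_k$ have degree at most $\Delta$ on $I$. After at most $k\Delta^2$ points are removed from $I$, every remaining interval is regular.*

*Proof.* By analyticity, each $f_j$ satisfies an irreducible equation $R_j(e^t,f_j(t))=0$ of degree at most $\Delta$. The resultant of $R_j(z,y)$ and $\partial R_j/\partial y$ with respect to $y$ is a nonzero polynomial in $z$ of degree at most $\Delta^2$. Remove $\log|\zeta|$ for every nonzero root $\zeta$ of these resultants.

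Over the strip of a remaining interval, the roots of $R_j(e^w,\cdot)$ are finite and simple. The strip is simply connected, so $f_j$ extends holomorphically. Its translates by multiples of $2\pi\mathrm i$ are roots of the same equation. Hence the vector $(f_1,\dots,f_k)$ has finitely many distinct translates, say $r$, and has period $2\pi\mathrm ir$.

Outside finitely many proper subspaces of coefficient vectors, a real linear combination of the $f_j$ also has $r$ distinct translates. These all satisfy one equation of degree at most $\Delta$, so $r\le\Delta$. $\square$

**LEMMA A.2.** *There is a constant $C_0\ge1$, depending only on $\Delta$ and with $\log C_0=O(\Delta^4)$, for which the following holds. Let $f\not\equiv0$ be holomorphic on $a<\operatorname{Re}w<b$, with $R(e^w,f(w))\equiv0$ for a nonzero polynomial $R$ of degree at most $\Delta$. Then every open subinterval of $(a,b)$ of length one contains an $s$ such that $|f(w)|\le C_0|f(s)|$ whenever $\operatorname{Re}w=s$.*

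*Proof.* Write $R(z,y)=\sum_ja_j(z)y^j$, omitting zero coefficients. After dividing by a power of $y$, we may assume that $a_0\not\equiv0$. The $a_j$ have at most $\Delta^2$ nonzero roots $\zeta$ in total. Let $\gamma=1/(4\Delta^2)$. The given subinterval contains an $s$ at distance at least $\gamma$ from every $\log|\zeta|$.

On the circle $|z|=e^s$,

$$
\frac\gamma2\le1-e^{-\gamma}\le\frac{|z-\zeta|}{\max\{e^s,|\zeta|\}}\le2.
$$

Hence there are constants $\alpha_j>0$ such that $E^{-1}\le|a_j(z)|/\alpha_j\le E$ on the circle, where $E=(8\Delta^2)^\Delta$. In particular, $a_0$ has no zero on the circle, so $f$ has no zero on $\operatorname{Re}w=s$.

At any point of this line, the terms $a_j(e^w)f(w)^j$ sum to zero. The largest modulus is therefore at most $\Delta$ times the second largest. For some $j\ne k$ it follows that

$$
\big|(j-k)\log|f(w)|+\log(\alpha_j/\alpha_k)\big|\le\log(\Delta E^2).
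$$

Thus the values of $\log|f|$ on the line lie in a union of at most $\Delta^2$ fixed intervals, each of length at most $2\log(\Delta E^2)$. These values form a connected set, so its diameter is at most $2\Delta^2\log(\Delta E^2)$. Taking this quantity as $\log C_0$ completes the proof. $\square$

## REFERENCES

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, AND M. JOSWIG, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. ALLAMIGEON, D. DADUSH, G. LOHO, B. NATURA, AND L. A. VÉGH, *Interior point methods are not worse than simplex*, in Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022, pp. 267–277.

[3] S. BASU AND A. MOHAMMAD-NEZHAD, *On the central path of semidefinite optimization: Degree and worst-case convergence rate*, SIAM J. Appl. Algebra Geom., 6 (2022), pp. 299–318.

[4] G. BINYAMINI AND D. NOVIKOV, *Complex cellular structures*, Ann. of Math., 190 (2019), pp. 145–248.

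[5] S. CABAY AND L. W. JACKSON, *A polynomial extrapolation method for finding limits and antilimits of vector sequences*, SIAM J. Numer. Anal., 13 (1976), pp. 734–752.

[6] H.-M. CHIU AND R. Y. ZHANG, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013, 2024.

[7] R. R. COIFMAN, M. CWIKEL, R. ROCHBERG, Y. SAGHER, AND G. WEISS, *A theory of complex interpolation for families of Banach spaces*, Adv. Math., 43 (1982), pp. 203–229.

[8] J. X. DA CRUZ NETO, O. P. FERREIRA, AND R. D. C. MONTEIRO, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Math. Program., 103 (2005), pp. 487–514.

[9] J.-P. DEDIEU, G. MALAJOVICH, AND M. SHUB, *On the curvature of the central path of linear programming theory*, Found. Comput. Math., 5 (2005), pp. 145–171.

[10] A. FORSGREN, P. E. GILL, AND J. D. GRIFFIN, *Iterative solution of augmented systems arising in interior methods*, SIAM J. Optim., 18 (2007), pp. 666–690.

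[11] J. HEINTZ, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci., 24 (1983), pp. 239–277.

[12] W. MURRAY, *Analytical expressions for the eigenvalues and eigenvectors of the Hessian matrices of barrier and penalty functions*, J. Optim. Theory Appl., 7 (1971), pp. 189–196.

[13] YU. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] J. RENEGAR, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[15] N. ROYTWARF AND Y. YOMDIN, *Bernstein classes*, Ann. Inst. Fourier (Grenoble), 47 (1997), pp. 825–858.

[16] H. SCHULZ, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., 40 (1991), pp. 1267–1275.

[17] K.-C. TOH, *Solving large scale semidefinite programs via an iterative solver on the augmented systems*, SIAM J. Optim., 14 (2004), pp. 670–698.

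[18] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[19] M. H. WRIGHT, *Some properties of the Hessian of the logarithmic barrier function*, Math. Program., 67 (1994), pp. 265–295.

[20] S. J. WRIGHT AND D. ORBAN, *Properties of the log-barrier function on degenerate nonlinear programs*, Math. Oper. Res., 27 (2002), pp. 585–613.
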